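# On the Price of Learning Quality in Cultural Markets with Social Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

In a trial-offer market with social influence, ranking the products by quality leads to a monopoly for the best product. A real platform must learn the qualities from the market itself, and every purchase made while it learns draws more customers to the purchased product, good or bad.

Here we determine what this learning costs. For a fixed number of products with known appeals and known, non-constant visibilities, the minimax regret over a known horizon $T$ is $T^\rho$ up to logarithmic factors. The exponent $\rho\in[1/2,1)$ is an explicit function of the visibilities. The result holds in expectation, against the optimal informed policy, when all appeals exceed $3/2$, and a version in probability holds for all positive appeals. The exponent is $1/2$ exactly when, wherever the list is cut, the positions above the cut are on average at least twice as visible as those below. For appeals above $3/2$ and a unique most visible position, we also find the regret exponent needed to make the best product the best-seller at a prescribed quality gap.

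Optimality and predictability, which go together when qualities are known, can therefore conflict when qualities must be learned.

## 1 Introduction

Online stores for songs, books and apps choose the order in which products are listed, and many also show what earlier customers bought. The MusicLab experiment of Salganik, Dodds and Watts [9] showed that identical copies of such a market can produce different hits. Krumme et al. [7] reproduced the data with a trial-offer model. In it, position, appeal and popularity determine which product is tried, and quality determines whether it is bought.

Van Hentenryck, Abeliuk, Berbeglia and Berbeglia [13] showed that the platform can remove this unpredictability in the long run. If products of distinct qualities are listed by quality, the best one almost surely takes the whole market. Asymptotic optimality was later proved for the myopic performance ranking [2], and convergence has been established for other signals [8] and for some heterogeneous populations [14]. These guarantees concern fixed rankings or policies that are given the true qualities. For a new song, however, quality is unknown. The remedy proposed in [1, 13] is to estimate it before or during the run, and the support offered for it comes from simulations.

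This paper determines the best that any policy can do when it learns the qualities in the market. Let $v_1\ge\dots\ge v_n$ be the visibilities of the positions, not all equal. Let $\overline v_k$ be the mean of the first $k$ of them and $\underline v_k$ the mean of the other $n-k$. Define

$$
\alpha_k=\frac{\underline v_k}{\overline v_k},\qquad
\beta_k=\frac{\underline v_k}{v_1},\qquad
\rho_k=1-\frac{1-\beta_k}{1+2(\alpha_k-\beta_k)},\qquad
\rho=\max\Big\{\frac12,\rho_1,\dots,\rho_{n-1}\Big\}. \tag{1}
$$

We prove that, for a known horizon $T$ and appeals above $3/2$, the minimax regret is $T^\rho$ up to logarithmic factors. The benchmark is the exact optimum of the dynamic program in [13]. For arbitrary positive appeals, the same exponent governs the loss in probability. We also characterize the trade-off between regret and predictability, and show that not knowing the horizon can raise the exponent.

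The difficulty is that a ranking does not stop a visible product from selling. It only sets the rate at which the product's popularity compounds. To compare $k$ nearly equal contenders, the platform must share the top positions among them, so none grows as fast as a single front-runner would. Meanwhile the products already known to be inferior keep growing at the bottom of the list. *The main cost of learning can thus be paid on products that the platform has already rejected.*

This effect separates the model from earlier work on learning to rank. Grant and Leslie [6] obtain regret $\tilde O(\sqrt T)$ under logit choice with position bias and no social influence. Tennenholtz et al. [12] obtain $\tilde O(\sqrt T)$ under an identifiability condition when the popularity bias is bounded. Closest to our setting, Shah, Blanchet and Johari [10] study bandits with unbounded reinforcement and find regret of order $\log^2T$ on a fixed instance in the linear case. Their platform offers one arm at a time, so a discarded arm stops growing. We know of no earlier minimax bound for the trial-offer model.

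Our policy builds on successive elimination [4] and on the balanced exploration of [10]. Averaging visibilities over random rankings is familiar from fair ranking [11]. The analysis uses a discrete version of the Athreya–Karlin embedding of urns [3], the classical Gamma-ratio martingales of urn theory, and a standard change of measure [5]. The new ingredients are a replay phase, which schedules the losing products after exploration, and a matching lower bound based on the least promoted contender.

Section 2 gives the model and Section 3 the policy. Section 4 states the results, which Section 5 discusses. The proofs follow the references.

## 2 Trial-Offer Markets

We use the dynamic market of [13]. There are $n\ge2$ products, and product $i$ has an *appeal* $A_i>0$ and a *quality* $q_i\in[0,1]$. The positions have *visibilities* $v_1\ge\dots\ge v_n\ge0$, with $v_1>v_n$. A ranking $\sigma$ puts product $i$ in position $\sigma_i$.

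Let $d_{i,t}$ be the number of purchases of $i$ in the first $t$ steps, and let $a_{i,t}=A_i+d_{i,t}$. Participant $t$ sees a ranking $\sigma$ and tries product $i$ with probability

$$
\frac{v_{\sigma_i}a_{i,t-1}}{\sum_j v_{\sigma_j}a_{j,t-1}}.
$$

She then buys it with probability $q_i$.

**Policies and Regret.** A policy maps the history of rankings, trials and purchases to a distribution over rankings. It may depend on $v$, $A$ and the horizon $T$, but not on $q$. Let $\mathcal F_t$ be the history through step $t$, and let $p_{i,t}$ be the probability given $\mathcal F_{t-1}$ that $i$ is tried at step $t$. The *exposure* of $i$ is $\Lambda_{i,t}=\sum_{u\le t}p_{i,u}$, so that $\sum_i\Lambda_{i,t}=t$.

Write $*$ for a best product, $q^*$ for its quality, and $\Delta_i=q^*-q_i$. The *loss* is

$$
L_T=\sum_i\Delta_i\Lambda_{i,T},
$$

and the expected number of purchases is $q^*T-\mathbb E L_T$. Let $\mathrm{OPT}_T(q)$ be the largest expected number of purchases achievable when $q$ is known. This is the value of the recurrence in [13, Section 2]. The *regret* of a policy is

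$$
\mathrm{Reg}_T(q)=\mathrm{OPT}_T(q)-(q^*T-\mathbb E L_T)\le \mathbb E L_T .
$$

Throughout, $A_{\min}=\min_iA_i$. The positive constants $c,C$ may depend on $n,v,A$ and on fixed exponents, but not on $q$, $T$ or the policy.

**The Exponent.** The quantities in (1) satisfy $\beta_k\le\alpha_k\le1$ and $\beta_k\le\beta_1=\alpha_1=\rho_1<1$. In particular, $\rho<1$. Put

$$
R_k(x)=x\alpha_k+(1-x)\beta_k,\qquad R(x)=\max_{1\le k<n}R_k(x),\qquad x^*=2(1-\rho)\in(0,1].
$$

Each $R_k$ is non-decreasing, and $\rho_k$ is the solution $r$ of $R_k(2(1-r))=r$. Hence

$$
R(x^*)\le\rho=1-x^*/2,\qquad\text{and}\qquad \rho_k\le\tfrac12\iff\alpha_k\le\tfrac12. \tag{2}
$$

Informally, suppose that $k$ products share the top positions for $T^x$ steps and that one of them then takes the first position. The other $n-k$ products receive at least about $T^{R_k(x)}$ trials, while choosing the wrong winner costs about $T^{1-x/2}$. The exponent $\rho$ balances these two costs.

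## 3 Ranking Policies

Let $\mathcal P$ be the convex hull of the vectors $(v_{\sigma_1},\dots,v_{\sigma_n})$. Choosing a random ranking amounts to choosing a point of $\mathcal P$, whose coordinates we call *effective visibilities*.

**Lemma 3.1.** *For every policy there are $\mathcal F_{t-1}$-measurable vectors $w_t\in\mathcal P$ such that*

$$
p_{i,t}=h_t\,w_{i,t}\,a_{i,t-1},\qquad h_t=\frac1{\sum_jw_{j,t}a_{j,t-1}}\le\frac1{v_1A_{\min}}.
$$

*Conversely, a policy can realize any $w_t\in\mathcal P$.*

Define the *market clock* $s_t=\sum_{u\le t}h_u$ and the *clock of product* $i$,

$$
\tau_{i,t}=\sum_{u\le t}h_uw_{i,u}=\sum_{u\le t}\frac{p_{i,u}}{a_{i,u-1}}.
$$

The clocks and exposures at step $t$ are $\mathcal F_{t-1}$-measurable and can be computed without knowing $q$. Per unit of market clock, the mean clock of any $k$ products advances by at most $\overline v_k$. The mean clock of any $n-k$ products advances by at least $\underline v_k$.

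The *elimination ranking* E-RANK$(T_0,\delta)$ has parameters $T_0\in\{1,2,\dots,\infty\}$ and $\delta\in(0,1)$. It has two phases.

1. **Exploration, for $t\le T_0$.** The policy keeps a set $S_t$ of survivors, starting with all products. With $k=|S_t|$, each survivor gets effective visibility $\overline v_k$ and each other product gets $\underline v_k$. After step $t$, let
$$
\hat q_{i,t}=\min\Big\{1,\frac{d_{i,t}}{\Lambda_{i,t}}\Big\},\qquad r_{i,t}=3\sqrt{\frac{\ell_t}{\Lambda_{i,t}}},\qquad \ell_t=\log\frac{4nt^2}{\delta}.
$$
The set $S_{t+1}$ consists of the $i\in S_t$ with $\hat q_{i,t}+r_{i,t}\ge\max_{j\in S_t}(\hat q_{j,t}-r_{j,t})$.

2. **Replay, for $t>T_0$.** Let the winner $b\in S_{T_0}$ maximize $\hat q_{b,T_0}-r_{b,T_0}$. For each $u\le T_0$, consider the random ranking that puts $b$ first, shuffles $S_u\setminus\{b\}$ uniformly over positions $2,\dots,|S_u|$, and shuffles the other products below. Let $w^{(u)}\in\mathcal P$ be its vector of mean visibilities. The policy uses the fixed effective visibilities
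$$
w=\sum_{u\le T_0}\frac{\gamma_u}{y}\,w^{(u)},\qquad\text{where } \gamma_u=h_u\overline v_{|S_u|},\quad y=\sum_{u\le T_0}\gamma_u .
$$

A product eliminated early may be much worse than the winner, so the replay keeps it low. A product eliminated late can occupy a visible position at little cost. The policy needs to observe purchases only.

## 4 The Properties of the Elimination Ranking

**The Growth of a Product.** Under any policy, a product grows exponentially in its own clock. Let $G_q(\tau)=\int_0^\tau e^{qu}\,du$. This function is non-decreasing in both $q$ and $\tau$, and $e^{q\tau}=1+qG_q(\tau)$.

**Lemma 4.1.** *For every policy and every $q$, there are random variables $U,V\ge1$ such that, for all $i$ and $t$,*

$$
V^{-1}e^{q_i\tau_{i,t}}\le a_{i,t}\le Ue^{q_i\tau_{i,t}},\qquad
V^{-1}G_{q_i}(\tau_{i,t})\le\Lambda_{i,t}\le UG_{q_i}(\tau_{i,t}).
$$

*Moreover, $\mathbb EU^\theta\le C_\theta$ for all $\theta>0$, and $\mathbb EV^\theta\le C_\theta$ for $0<\theta<A_{\min}$.*

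This gives the estimate we need for a platform that knows the qualities.

**Lemma 4.2.** *Let $A_{\min}>1$ and $q^*>0$. For every $w\in\mathcal P$ with $w_*=v_1$,*

$$
q^*T-\mathrm{OPT}_T(q)\le C\sum_i\frac{\Delta_i}{q^*}\,T^{w_i/v_1}.
$$

*In particular, the left side is at most $CT^{\beta_1}$.*

**The Loss of the Elimination Ranking.** The next bound holds for all quality vectors, including those with ties or zeros.

**Lemma 4.3.** *Under E-RANK$(T_0,\delta)$, with probability at least $1-\delta$, every $T\ge1$ satisfies*

$$
L_T\le C\,(UV)^{3/2}\sqrt{\ell_T}\,\log(3VT)\,B,
$$

*where, with $T_1=\min\{T_0,T\}$,*

$$
B=\max\Big\{\frac T{\sqrt{T_1}},\ \max_{k<n}\,T_1^{\alpha_k}(T/T_1)^{\beta_k}\Big\}.
$$

**The Cost of a Late Discovery.** The lower bounds use one family of markets. Fix $2\le k\le n$, with $\underline v_k>0$ if $k<n$, and let

$$
\log^2T\le N\le T/\log T,\qquad \epsilon=N^{-1/2},\qquad \eta=1/\log T .
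$$

In the market $q^0$, products $1,\dots,k$ have quality $1/2$ and the others have quality $1/2-\eta$. For $j\le k$, the market $q^j$ is obtained by raising the quality of $j$ to $1/2+\epsilon$. Say that $j$ *succeeds* if $\Lambda_{j,T}\ge T/2$ or if $j$ is a best-seller at step $T$.

**Lemma 4.4.** *There is a constant $c_0>0$ with the following property. For all large $T$ and every policy, there are $j\le k$ and an event $\mathcal E$ of probability at least $c_0$ under $q^j$ on which:*

- *if $j$ does not succeed, then $L_T\ge\epsilon T/2$;*
- *if $j$ succeeds and $k<n$, then $L_T\ge c\,\eta\,N^{\alpha_k}(T/N)^{\beta_k}$;*
- *if $j$ succeeds and $k=n$, then $L_T\ge c\,\epsilon\,N(T/N)^{\beta_1}$.*

**Optimality.** The two bounds match, which gives the main result.

**Theorem 4.5 (The Price of Learning).** *The following hold for all large $T$. The upper bounds are attained by E-RANK$(\lceil T^{x^*}\rceil,1/T)$.*

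*(a) If $A_{\min}>3/2$, then*

$$
\frac{c\,T^\rho}{\log T}\ \le\ \inf_{\text{policies}}\ \sup_{q\in[0,1]^n}\mathrm{Reg}_T(q)\ \le\ C\,T^\rho\log^{3/2}T .
$$

*The same holds with $\mathbb EL_T$ in place of $\mathrm{Reg}_T(q)$.*

*(b) Let the appeals be any positive numbers. For each $\delta'>0$ there is $C_{\delta'}$ such that, for every $q$, the elimination ranking has $L_T\le C_{\delta'}T^\rho\log^{3/2}T$ with probability at least $1-\delta'$. Conversely, for every policy there is a $q$ for which $L_T\ge cT^\rho/\log T$ with probability at least $c_0$.*

By (2), the exponent has a sharp threshold.

**Corollary 4.6.** *The exponent in Theorem 4.5 equals $1/2$ if and only if $\overline v_k\ge2\underline v_k$ for every $k<n$.*

**Predictability.** Consider a family of policies, one for each horizon. Say that it *resolves the gap* $\epsilon_T$ if the best product is a best-seller at step $T$ with probability tending to one. The convergence must be uniform over all $q$ whose best quality exceeds every other by at least $\epsilon_T$.

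**Theorem 4.7 (The Price of Predictability).** *Let $A_{\min}>3/2$, $v_1>v_2$ and $0<x<1$.*

*(a) Every family that resolves the gap $T^{-x/2}$ satisfies, for all large $T$,*

$$
\sup_q\mathrm{Reg}_T(q)\ge c\,T^{\max\{\rho,R(x)\}}/\log T .
$$

*(b) Some family of elimination rankings resolves this gap and satisfies, for all large $T$,*

$$
\sup_q\mathrm{Reg}_T(q)\le C\,T^{\max\{\rho,R(x)\}}\log^{7/2}T .
$$

*Under this family, the best product's share of purchases tends to one in probability, uniformly over the markets with gap at least $T^{-x/2}$.*

If $\max_k\alpha_k>\rho$, then $R(x)>\rho$ for $x$ close to one. The corresponding gaps can be resolved, but no policy with the optimal regret exponent resolves them.

**An Unknown Horizon.** Call an exponent $r$ *attainable without the horizon* if, for each $\delta>0$, there are a single policy and a constant $K$ such that, for every $q$,

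$$
\mathbb P(L_T\le KT^r\text{ for all }T)\ge1-\delta .
$$

Let $\rho_\infty$ be the infimum of these exponents.

**Theorem 4.8.** *For $n\ge3$ and any positive appeals,*

$$
\max\{\rho,\alpha_2\}\le\rho_\infty\le\max\{1/2,\alpha_1,\dots,\alpha_{n-1}\}.
$$

*The bounds coincide when $n=3$, and both equal $1/2$ under the condition of Corollary 4.6.*

**Example 4.1.** Assume $A_{\min}>3/2$.

- For $v=(1,0,\dots,0)$, the market is an ordinary multi-armed bandit and $\rho=1/2$.
- For $v=(2,1,1)$, an informed platform has expected loss $O(\sqrt T)$. Learning raises the exponent to $\rho=5/8$. Resolving the gap $T^{-x/2}$ with $3/4<x<1$ raises it to $1/2+x/6$. Without the horizon, $\rho_\infty=2/3$.
- For $v=(1,\beta,\dots,\beta)$ with $0<\beta<1$, an informed platform has expected loss $O(T^\beta)$. As $n$ grows, $\rho$ tends to $(2-\beta)/(3-2\beta)$, which exceeds $2/3$ however small $\beta$ is.

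## 5 Discussion

The thesis of [13] is that the effect of social influence depends on how the platform uses it. Our results show how far this control extends when the qualities must be learned, and they suggest three lessons.

- Learning is compatible with asymptotic optimality, uniformly over all qualities. Any amount of position bias gives $\rho<1$.
- The speed of learning is set by the page design. A long list with a flat, visible tail makes learning polynomially more expensive than in a bandit problem.
- Making sure that the best product wins can cost sales, because close comparisons at the top leave room for inferior products below.

Several questions remain open. The results are asymptotic in $T$ for fixed $n$, and the logarithmic factors do not match. We have not determined the exponent of the *expected* regret when some appeal is at most $3/2$, and we do not claim that this threshold is sharp. For $n\ge4$, the exponent $\rho_\infty$ is in general only bracketed. Finally, the policy uses the appeals and visibilities, which a platform may also have to learn.

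## Proofs

**Proof of Lemma 3.1.** Put $Z(\sigma)=\sum_jv_{\sigma_j}a_{j,t-1}\ge v_1A_{\min}$. If the ranking has conditional law $\nu$, set

$$
h_t=\sum_\sigma\frac{\nu(\sigma)}{Z(\sigma)},\qquad \mu(\sigma)=\frac{\nu(\sigma)}{h_tZ(\sigma)},\qquad w_{i,t}=\sum_\sigma\mu(\sigma)v_{\sigma_i}.
$$

Then $\mu$ is a probability distribution, so $w_t\in\mathcal P$. Also $p_{i,t}=h_tw_{i,t}a_{i,t-1}$, and summing over $i$ gives the formula for $h_t$. Conversely, any $\mu$ is obtained by taking $\nu(\sigma)$ proportional to $\mu(\sigma)Z(\sigma)$. ∎

**Proof of Lemma 4.1.** Fix $i$ and a real $\theta<A_i$. For $a\ge A_i$ let $\phi(a)=\Gamma(a-\theta)/\Gamma(a)$, so that $\phi(a+1)=(1-\theta/a)\phi(a)$. Put

$$
M_t=\phi(a_{i,t})e^{\theta q_i\tau_{i,t}},\qquad \zeta_t=\theta q_ip_{i,t}/a_{i,t-1}.
$$

Given $\mathcal F_{t-1}$, product $i$ is bought with probability $q_ip_{i,t}$. Hence

$$
\mathbb E[M_t\mid\mathcal F_{t-1}]=M_{t-1}e^{\zeta_t}(1-\zeta_t)\le M_{t-1}.
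$$

The function $a^\theta\phi(a)$ is continuous and positive on $[A_i,\infty)$ and tends to one, so $\phi(a)\ge ca^{-\theta}$. The maximal inequality for non-negative supermartingales gives

$$
\mathbb P\Big(\sup_t\big(e^{q_i\tau_{i,t}}/a_{i,t}\big)^\theta>z\Big)\le C_\theta/z .
$$

Define

$$
U=\max\Big\{1,\ \sup_{i,t}a_{i,t}e^{-q_i\tau_{i,t}}\Big\},\qquad
V=\max\Big\{1,\ e^{1/A_{\min}}\sup_{i,t}e^{q_i\tau_{i,t}}/a_{i,t}\Big\}.
$$

Negative values of $\theta$ give all moments of $U$. Values of $\theta$ close to $A_{\min}$ give the stated moments of $V$. The bounds on $a_{i,t}$ hold by definition.

Finally, $\Lambda_{i,t}=\sum_{u\le t}a_{i,u-1}(\tau_{i,u}-\tau_{i,u-1})$, and each clock increment is at most $1/A_{\min}$. The Riemann sum $\sum_{u\le t}e^{q_i\tau_{i,u-1}}(\tau_{i,u}-\tau_{i,u-1})$ therefore lies between $e^{-1/A_{\min}}G_{q_i}(\tau_{i,t})$ and $G_{q_i}(\tau_{i,t})$. This gives the bounds on $\Lambda_{i,t}$. ∎

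**Proof of Lemma 4.2.** Use $w$ at every step, so that $\tau_{i,T}=(w_i/v_1)\tau_{*,T}$. By Lemma 4.1, $e^{q^*\tau_{*,T}}\le1+q^*VT\le2VT$. Hence

$$
\Lambda_{i,T}\le UG_{q^*}(\tau_{i,T})\le U(2VT)^{w_i/v_1}/q^* .
$$

Hölder's inequality gives $\mathbb E[UV]\le C$, and the bound follows. For the last claim, take $w_i=\underline v_1$ for $i\ne *$. ∎

**Proof of Lemma 4.3.**

*Step 1: confidence intervals.* For $|\lambda|\le1$ we have $e^\lambda-1\le\lambda+\lambda^2$, so

$$
\exp\big(\lambda(d_{i,t}-q_i\Lambda_{i,t})-\lambda^2\Lambda_{i,t}\big)
$$

is a supermartingale. Apply the maximal inequality at level $e^{\ell_m}$ with $\lambda=\pm\sqrt{\ell_m/m}$, for every $i$ and every integer $m\ge1$ with $\ell_m\le m$. The total failure probability is at most $2n\sum_m\delta/(4nm^2)\le\delta$. Outside the failure event, for all such $m$ and all $i,t$,

$$
|d_{i,t}-q_i\Lambda_{i,t}|\le\sqrt{m\ell_m}+\Lambda_{i,t}\sqrt{\ell_m/m}.
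$$

If $\Lambda_{i,t}\ge\ell_t$, take $m=\lceil\Lambda_{i,t}\rceil\le t$. Then $\ell_m\le\ell_t\le m\le2\Lambda_{i,t}$, and we get $|\hat q_{i,t}-q_i|\le r_{i,t}$. If $\Lambda_{i,t}<\ell_t$, the same inequality holds because $r_{i,t}>1$.

We work on this event from now on. Product $*$ is then never eliminated, and

$$
j\in S_{t+1}\ \Longrightarrow\ \Delta_j\le2r_{j,t}+2r_{*,t}. \tag{3}
$$

Fix $T$ and write $\ell=\ell_T$. The exploration rule does not depend on $T_0$, so we may assume $T_0=T_1\le T$.

*Step 2: the lengths of the phases.* At step $T_0$ every clock is at most $y$, and the clocks of $*$ and $b$ equal $y$. Lemma 4.1 and $\sum_i\Lambda_{i,T_0}=T_0$ give

$$
\frac{T_0}{nU}\le G_{q^*}(y)\le V\Lambda_{*,T_0}\le VT_0. \tag{4}
$$

By the choice of $b$, we have $q_b\ge\hat q_{*,T_0}-r_{*,T_0}\ge q^*-2r_{*,T_0}$. Hence

$$
\Delta_b\le\xi:=6\sqrt{nUV\ell/T_0}. \tag{5}
$$

Let $H=\log(3VT)\ge1$. If $q^*\le2H\xi$, then $L_T\le q^*T\le2H\xi T$ and the lemma holds. So assume $q^*>2H\xi$. Then $q_b\ge q^*/2$ and $q^*T_0\ge1$.

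Put $f=v_1(s_T-s_{T_0})$. At step $T$ every clock is at most $y+f=\tau_{b,T}$. Lemma 4.1 gives

$$
e^{q_b(y+f)}\le1+q^*VT\le2q^*VT\le e^H.
$$

Thus $y+f\le2H/q^*$, and so $\Delta_b(y+f)\le1$. Together with (4), this yields

$$
\frac{q^*T_0}{nU}\le e^{q^*y}\le2q^*VT_0,\qquad e^{q^*(y+f)}\le6q^*VT. \tag{6}
$$

Define

$$
D=\max\Big\{y/2+f,\ \max_{k<n}(\alpha_ky+\beta_kf)\Big\}.
$$

By (6), $e^{q^*(y/2+f)}\le6V\sqrt{nUq^*}\;T/\sqrt{T_0}$. A term of $D$ with $\alpha_k<1/2$ is at most $y/2+f$. For $\alpha_k\ge1/2$, (6) gives

$$
e^{q^*(\alpha_ky+\beta_kf)}\le(2q^*VT_0)^{\alpha_k-\beta_k}(6q^*VT)^{\beta_k}\le6V\sqrt{q^*}\;T_0^{\alpha_k}(T/T_0)^{\beta_k}.
$$

Therefore

$$
e^{q^*D}\le CV\sqrt{Uq^*}\,B. \tag{7}
$$

*Step 3: the replay.* Fix a product $j$. Let $t_j$ be the last $t\le T_0$ with $j\in S_t$, and let

$$
y_j=\sum_{t\le t_j}\gamma_t=\tau_{j,t_j}=\tau_{*,t_j}.
$$

A step $t\le t_j$ adds $\gamma_t$ to the clock of $j$, and its term in the replay adds at most $(\gamma_t/y)f$. A later exploration step with $|S_t|=k$ adds $\alpha_k\gamma_t$, and its term in the replay adds $(\gamma_t/y)\beta_kf$. Hence

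$$
\tau_{j,T}-\frac{y_j}2\le\sum_{t\le t_j}\frac{\gamma_t}y\Big(\frac y2+f\Big)+\sum_{t_j<t\le T_0}\frac{\gamma_t}y\big(\alpha_{|S_t|}y+\beta_{|S_t|}f\big)\le D. \tag{8}
$$

*Step 4: the gap.* Apply (3) at step $t_j-1$. Since $\Delta_j\le1$ and an exposure grows by at most one per step,

$$
\Delta_j^2\min\{\Lambda_{j,t_j},\Lambda_{*,t_j}\}\le144\ell+1.
$$

This also holds trivially when $t_j=1$. Both exposures are at least $G_{q_j}(y_j)/V$. Using $\Delta_j^2\le q^*$, we get

$$
\Delta_j^2e^{q_jy_j}=\Delta_j^2\big(1+q_jG_{q_j}(y_j)\big)\le Cq^*V\ell. \tag{9}
$$

Finally, $G_{q_j}(\tau)\le\tau e^{q_j\tau}$ and $\tau_{j,T}\le2H/q^*$. By Lemma 4.1 and (7)–(9),

$$
\Delta_j\Lambda_{j,T}\le U\,\frac{2H}{q^*}\,\big(\Delta_je^{q_jy_j/2}\big)\,e^{q^*D}\le C(UV)^{3/2}H\sqrt\ell\,B .
$$

Summing over $j$ completes the proof. ∎

**Proof of Lemma 4.4.** Write $\mathbb P_j$ for the law of the market under $q^j$.

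*Step 1: the least promoted contender.* Let $t_0$ be the last $t\in\{0,\dots,T\}$ with $\overline v_ks_t\le2\log N$. It is a stopping time, because $s_{t+1}$ is $\mathcal F_t$-measurable. Let $J$ be the product among $1,\dots,k$ with the smallest clock at $t_0$, with ties broken by index. Then

$$
\tau_{J,t_0}\le\overline v_ks_{t_0}\le2\log N. \tag{10}
$$

Under $\mathbb P_0$, Lemma 4.1 gives $\Lambda_{J,t_0}\le2UN$. Choose a constant $z_0$ with $\mathbb P_0(U>z_0)\le1/2$. For some $j\le k$, the event

$$
E=\{J=j,\ \Lambda_{j,t_0}\le2z_0N\}
$$

then has $\mathbb P_0(E)\ge1/(2n)$.

*Step 2: change of measure.* Let $t_1$ be the last $t\le t_0$ with $\Lambda_{j,t}\le2z_0N$. This is also a stopping time, and $E=\{t_1=t_0,\ J=j\}\in\mathcal F_{t_1}$.

The transition rules under $q^0$ and $q^j$ differ only in the purchase decision after a trial of $j$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws. By the chain rule, the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_j$ on $\mathcal F_{t_1}$ is

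$$
\mathbb E_0[\Lambda_{j,t_1}]\ \mathrm{kl}\big(\tfrac12,\tfrac12+\epsilon\big)\le2z_0N\cdot4\epsilon^2=8z_0 .
$$

Data processing gives

$$
\mathbb P_0(E)\log\frac1{\mathbb P_j(E)}-\log2\le\mathrm{kl}\big(\mathbb P_0(E),\mathbb P_j(E)\big)\le8z_0 .
$$

So $\mathbb P_j(E)\ge2c_0$ for a constant $c_0>0$.

Now let $U,V$ be the variables of Lemma 4.1 for the market $q^j$. Choose a constant $z$ with $\mathbb P_j(\max\{U,V\}>z)\le c_0$, and set $\mathcal E=E\cap\{U,V\le z\}$.

*Step 3: the loss on $\mathcal E$.* For large $T$ all qualities are at least $1/4$. On $\mathcal E$, Lemma 4.1 therefore gives $1+\Lambda_{i,t}\asymp a_{i,t}\asymp e^{q_i\tau_{i,t}}$, where $\asymp$ denotes equality up to constant factors. In particular, $\tau_{i,T}\le C\log T$. Since $|q_i-1/2|\le1/\log T$, it follows that

$$
1+\Lambda_{i,t}\asymp a_{i,t}\asymp e^{\tau_{i,t}/2}\qquad\text{for all } i \text{ and } t\le T. \tag{11}
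$$

Every product other than $j$ has $\Delta_i\ge\epsilon$. So $L_T\ge\epsilon T/2$ if $j$ does not succeed.

Suppose that $j$ succeeds. Some product has exposure at least $T/n$, so by (11) a best-seller has at least $cT$ purchases. In both cases of the definition of success, (11) then gives $\tau_{j,T}\ge2\log T-C$. Since $T/N\ge\log T$, (10) forces $t_0<T$ for large $T$. The increments $h_t$ are bounded, and no clock advances at a rate above $v_1$. Hence

$$
\overline v_ks_{t_0}\ge2\log N-C,\qquad v_1(s_T-s_{t_0})\ge2\log(T/N)-C. \tag{12}
$$

If $k<n$, some product $i>k$ has

$$
\tau_{i,T}\ge\underline v_ks_T\ge2\alpha_k\log N+2\beta_k\log(T/N)-C .
$$

Its gap is at least $\eta$, and $N^{\alpha_k}(T/N)^{\beta_k}\ge T^{\beta_k}\to\infty$. So (11) gives the second claim.

If $k=n$, the mean clock at $t_0$ of the products other than $j$ is at least $\overline v_ns_{t_0}$, because $j$ has the smallest clock. Afterwards this mean advances at rate at least $\underline v_1$. By (12), some $i\ne j$ has

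$$
\tau_{i,T}\ge2\log N+2\beta_1\log(T/N)-C .
$$

Its gap is $\epsilon$, so (11) gives the third claim. ∎

**Proof of Theorem 4.5.**

*Upper bounds.* With $T_0=\lceil T^{x^*}\rceil$ and $\delta=1/T$, we have $\ell_T\le C\log T$, and $B\le2T^\rho$ by (2). The upper bound in (b) follows from Lemma 4.3, since $U$ and $V$ are bounded in probability uniformly in $q$ and $T$.

If $A_{\min}>3/2$, Hölder's inequality gives $\mathbb E[(UV)^{3/2}\log(3V)]\le C$. The exceptional event of Lemma 4.3 contributes at most $\delta T=1$ to $\mathbb EL_T$. Hence $\mathrm{Reg}_T(q)\le\mathbb EL_T\le CT^\rho\log^{3/2}T$.

*Lower bounds.* In each case below, Lemma 4.4 gives a market with $L_T\ge cT^\rho/\log T$ on $\mathcal E$, which proves (b). For (a), we also check that $q^*T-\mathrm{OPT}_T$ is of smaller order than the loss obtained.

Suppose first that $\rho=\max\{1/2,\beta_1\}$, and take $k=n$. Whether or not $j$ succeeds, on $\mathcal E$ we have

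$$
L_T\ge c\,\epsilon\,T^{\beta_1}N^{1-\beta_1}.
$$

If $\rho=1/2$, choose $N=T/\log T$, and the right side is at least $c\sqrt{T/\log T}$. Otherwise choose $N=\log^2T$, and it is at least $cT^{\beta_1}/\log T$. Lemma 4.2 gives $q^*T-\mathrm{OPT}_T\le C\epsilon T^{\beta_1}$, which is negligible because $N^{1-\beta_1}\to\infty$.

In the remaining case, $\rho=\rho_k>\max\{1/2,\beta_1\}$ for some $2\le k<n$. Then $\underline v_k>0$. Also $v_k<v_1$, since otherwise $\rho_k=\beta_k\le\beta_1$. Take this $k$ and $N=T^{x^*}$, where $0<x^*<1$. Then

$$
\epsilon T=T^\rho=N^{\alpha_k}(T/N)^{\beta_k},
$$

so $L_T\ge cT^\rho/\log T$ on $\mathcal E$.

Apply Lemma 4.2 with $j$ first, the other contenders shuffled over positions $2,\dots,k$, and the rest shuffled below. With $\kappa=(v_2+\dots+v_k)/((k-1)v_1)<1$, it gives

$$
q^*T-\mathrm{OPT}_T\le C\big(\epsilon T^\kappa+\eta T^{\beta_k}\big)\le C\big(T^{\rho-1+\kappa}+T^{\beta_1}\big)=o(T^\rho/\log T).\qquad ∎
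$$

**Proof of Theorem 4.7.** (a) If $R(x)\le\rho$, apply Theorem 4.5. Otherwise $R(x)=R_k(x)>\rho$ for some $k$. Then $\underline v_k>0$, and $k\ge2$ because $R_1(x)=\beta_1\le\rho$. Moreover $x>x^*$ by (2).

Apply Lemma 4.4 with this $k$ and $N=T^x$. The market $q^j$ has gap $T^{-x/2}$. So for large $T$, with probability at least $c_0/2$, the event $\mathcal E$ occurs and $j$ is a best-seller. Thus $\mathbb EL_T\ge cT^{R(x)}/\log T$. As in the previous proof, Lemma 4.2 gives

$$
q^*T-\mathrm{OPT}_T\le C(T^{1-x/2}+T^{\beta_1})\le CT^\rho,
$$

which is negligible.

(b) Take $\delta=1/T$ and

$$
T_0=\big\lceil\max\{T^x\log^2T,\ T^{x^*}/\log T\}\big\rceil .
$$

Then $T/T_0\to\infty$, and $B\le CT^{\max\{\rho,R(x)\}}\log^2T$ by (2). The regret bound follows from Lemma 4.3 as before.

Suppose that the gap is at least $T^{-x/2}$. By (5), with probability at least $1-1/T$,

$$
\Delta_b\le CT^{-x/2}\sqrt{UV/\log T}.
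$$

So $b=*$ with probability tending to one, uniformly in $q$. We work on this event and on the confidence event of Lemma 4.3.

Since $q^*\ge T^{-x/2}\ge1/T_0$, (4) gives $e^{q^*y}\le2q^*VT_0$. All clocks at step $T$ are at most $y+f$, so Lemma 4.1 gives $e^{q^*(y+f)}\ge q^*T/(nU)$. Hence

$$
e^{q^*f}\ge\frac T{2nUVT_0},\qquad a_{*,T}\ge\frac{q^*T}{nUV}.
$$

In the replay, each $j\ne *$ has effective visibility at most $v_2$. Therefore

$$
a_{j,T}/a_{*,T}\le UVe^{-(1-v_2/v_1)q^*f}.
$$

Thus $a_{*,T}\to\infty$ and $a_{j,T}/a_{*,T}\to0$ in probability, uniformly in $q$. The share of purchases of product $*$ tends to one. ∎

**Proof of Theorem 4.8.** For the upper bound, apply Lemmas 4.1 and 4.3 to E-RANK$(\infty,\delta/2)$. For this policy $B=T^{\max\{1/2,\alpha_1,\dots,\alpha_{n-1}\}}$. The bound $\rho_\infty\ge\rho$ follows from Theorem 4.5(b).

It remains to show that every attainable $r<1$ satisfies $r\ge\alpha_2$. Take a policy and a constant $K$ that attain $r$ for some $\delta<c_0$. Apply Lemma 4.4 with $k=2$, $N=T^{1-r}$ and $T$ large. Under $q^j$, with positive probability, $\mathcal E$ occurs and $L_t\le Kt^r$ for all $t$. Fix such an outcome. Since $\epsilon T/2=T^{(1+r)/2}/2>KT^r$, product $j$ succeeds, and so (12) holds.

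Let $j'$ be the other contender. The difference $\tau_{j,t}-\tau_{j',t}$ is at most $0$ at $t_0$. By (11) and success, it is at least $-C$ at $T$. Its increments are bounded, so its absolute value is at most $C$ at some $t\in[t_0,T]$.

At that step both contenders have clocks at most $\overline v_2s_t+C$. Let $i$ be the product with the largest clock among $3,\dots,n$. Then $\tau_{i,t}\ge\underline v_2s_t$. As $\alpha_2\le1$, it follows that

$$
\tau_{i,t}\ge\alpha_2\max_l\tau_{l,t}-C .
$$

By (12), $\max_l\tau_{l,t}\ge\overline v_ns_{t_0}\ge c\log T$. By (11), $\max_l\tau_{l,t}=2\log t+O(1)$. Hence $t\ge T^{c'}$ for some $c'>0$. Another use of (11) gives

$$
Kt^r\ge L_t\ge\eta\Lambda_{i,t}\ge\frac{c\,t^{\alpha_2}-1}{\log T}.
$$

Letting $T\to\infty$ shows that $r\ge\alpha_2$.

Finally, $\rho\ge\max\{1/2,\alpha_1\}$, so the two bounds coincide for $n=3$. If every $\alpha_k\le1/2$, both equal $1/2$. ∎
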